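# A Short Proof of the Null Limit of the Adaptive Generalized Likelihood Ratio Test for Nonparametric Profiles

Claude

*Autonomous unpublished manuscript*

**Abstract:** When two groups of profiles are compared by smoothing, the bandwidth is often chosen from the data, and one needs to know that this choice does not distort the size of the test. Zou, Qiu and Hawkins (2009) showed that their adaptive generalized likelihood ratio statistic, at a given split point, is asymptotically standard normal under the null hypothesis. This paper gives a short proof under the same conditions, which include a regular fixed design, four error moments, and a large enough bandwidth penalty. The proof needs only the order of magnitude of the variances involved. Its one outside ingredient is the textbook bound on the solution of Stein's equation. The same tools give their consistency rate, provided that the bandwidth grid reaches the order of the optimal bandwidth. Examples show that this proviso cannot be dropped, and that the constant 9/8 in their power bound is not valid in general.

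*Key words and phrases:* Adaptive smoothing, Change point, Local linear kernel smoothing, Profile monitoring, Quadratic form, Stein's method.

## 1. Introduction

In profile monitoring, each sampled item yields a noisy curve, and the task is to decide whether the mean curve has changed. See Woodall *et al.* (2004) for an overview. If no parametric model is available, the curves are smoothed before they are compared, and the outcome depends on a bandwidth. This paper concerns the large-sample theory of a test whose bandwidth is selected from the data.

Much is known about smoothing-based tests. Fan, Zhang and Zhang (2001) develop the generalized likelihood ratio (GLR) test, and Zou, Tsung and Wang (2008) apply it to profiles. For tests that combine several smoothing parameters, see, for instance, Spokoiny (1996) and Horowitz and Spokoiny (2001). Guerre and Lavergne (2005) select one parameter by a penalized criterion that favors a baseline value. Statistics of this kind are essentially quadratic forms, whose normal approximation is studied by de Jong (1987), Chatterjee (2008), Shao and Zhang (2019), and Privault and Serafin (2020), among others.

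Zou, Qiu and Hawkins (2009), called ZQH hereafter, build a control chart from a two-sample GLR statistic and the Guerre–Lavergne criterion. Their main limit theorem, Proposition 1, says that the resulting statistic is asymptotically $N(0,1)$ under the null hypothesis. Their proof, the only one we know of, adapts arguments from several papers in four steps. First, the variance estimator is expanded following Hall and Marron (1990). Second, a fixed-bandwidth limit with explicit kernel constants is taken from the proof of Theorem 5 of Fan, Zhang and Zhang (2001). Third, the calculation is repeated for the difference between each statistic and the baseline statistic. Fourth, the maximum of these differences is handled by Lemma 2 and the proof of Theorem 1 of Guerre and Lavergne (2005).

In this article, we prove the theorem under the same conditions, using none of those results. Three observations shorten the argument.

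- The bandwidths nearest to the baseline are few enough for Chebyshev's inequality. For the others, the triangle inequality bounds the variance of the difference from below. Thus the third step is not needed.
- Only the order of the fixed-bandwidth variance is then required. It follows from the fact that the rows of the GLR matrix sum to one, with no kernel convolutions or boundary expansions.
- One application of the Cauchy–Schwarz inequality deals with the estimated error variance at all bandwidths at once.

The overall plan, which is to show that the baseline is selected with probability tending to one, is due to Guerre and Lavergne (2005). Our normal approximation is also of a known type. Its main error terms are those of Chatterjee (2008, Proposition 3.1) for Rademacher variables, and sharper results are given by Shao and Zhang (2019) and Privault and Serafin (2020). We prove the version needed here in a few lines, by the classical leave-one-out form of the method of Stein (1972).

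ZQH also state a power bound and a consistency rate in their Proposition 2. That proposition is not true exactly as printed, so we prove a corrected version. The rate holds when the grid contains a bandwidth of the optimal order, which their proof takes for granted. The power bound then holds with a larger constant in place of 9/8. We show that both changes are needed.

The test and the idea of the proof are described in Section 2, and Section 3 has some closing comments. Formal statements and complete proofs are in the Appendix.

## 2. Methodology

This section has three parts. The test is defined in Subsection 2.1 and written in terms of quadratic forms in Subsection 2.2. Our treatment of the bandwidth grid is explained in Subsection 2.3. Throughout, $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm.

### 2.1. The adaptive GLR test

We observe $t$ profiles $\mathbf Y_j=(y_{1j},\dots,y_{nj})^T$ at common design points $x_1<\dots<x_n$. For a given $1\le k<t$, the model is

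$$
y_{ij}=\begin{cases} g(x_i)+\varepsilon_{ij}, & j\le k,\\ g_1(x_i)+\varepsilon_{ij}, & j>k,\end{cases}
$$

where the errors are i.i.d. with mean 0 and variance $\sigma^2>0$. The null hypothesis is $g_1=g$.

Let $K$ be a symmetric density, $h$ a bandwidth, and $u_{ij}=(x_j-x_i)/h$. The local linear smoothing matrix $\mathbf W_h$ has entries

$$
W_h^{(ij)}=\frac{K(u_{ij})}{nh}\left\{\frac1{s_i}-\frac{\bar u_i(u_{ij}-\bar u_i)}{q_i}\right\},\tag{2.1}
$$

where

$$
s_i=\frac1{nh}\sum_jK(u_{ij}),\quad \bar u_i=\frac1{nhs_i}\sum_ju_{ij}K(u_{ij}),\quad q_i=\frac1{nh}\sum_j(u_{ij}-\bar u_i)^2K(u_{ij}).
$$

The matrix $\mathbf R_h=\mathbf I-\mathbf W_h$ annihilates constant and linear functions of the design points. Put

$$
\mathbf V_h=\mathbf W_h+\mathbf W_h^T-\mathbf W_h^T\mathbf W_h=\mathbf I-\mathbf R_h^T\mathbf R_h,\qquad \mu_h=\operatorname{tr}\mathbf V_h .
$$

Let $\bar{\mathbf Y}_{0,k}$ and $\bar{\mathbf Y}_{k,t}$ be the averages of the first $k$ and the last $t-k$ profiles. The GLR statistic and the variance estimator are

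$$
T_h=\frac{k(t-k)}{t\hat\sigma_t^2}(\bar{\mathbf Y}_{k,t}-\bar{\mathbf Y}_{0,k})^T\mathbf V_h(\bar{\mathbf Y}_{k,t}-\bar{\mathbf Y}_{0,k}),\qquad
\hat\sigma_t^2=\frac{\sum_{j=1}^t\|\mathbf R_{h_b}\mathbf Y_j\|^2}{t(n-\mu_{h_b})},
$$

where the bandwidth $h_b$ is set in advance, as in (2.8) of ZQH.

For a fixed $a>1$, the grid is $\mathcal H_n=\{h_j=h_0a^{-j}:0\le j\le J_n\}$. Let $\hat v_{h_0}=\sqrt2\|\mathbf V_{h_0}\|_F$ and $\hat v_{h,h_0}=\sqrt2\|\mathbf V_h-\mathbf V_{h_0}\|_F$. Given a penalty $\gamma_n>0$, define

$$
\tilde h=\arg\max_{h\in\mathcal H_n}\{T_h-\mu_h-\gamma_n\hat v_{h,h_0}\},\qquad \tilde T_{k,t}=\frac{T_{\tilde h}-\mu_{\tilde h}}{\hat v_{h_0}}.\tag{2.2}
$$

The test rejects when $\tilde T_{k,t}\ge z_\alpha=\Phi^{-1}(1-\alpha)$. Two minor variants of this definition are covered in Remark A2.

### 2.2. Reduction to quadratic forms

Define

$$
r=\frac{\sigma^2}{\hat\sigma_t^2},\qquad m(x)=\sqrt{\frac{k(t-k)}{t}}\,\frac{g_1(x)-g(x)}{\sigma},\qquad \mathbf d=(m(x_1),\dots,m(x_n))^T.
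$$

Then

$$
T_h=r(\boldsymbol\xi+\mathbf d)^T\mathbf V_h(\boldsymbol\xi+\mathbf d),\tag{2.3}
$$

where $\xi_i$ is a linear combination of $\varepsilon_{i1}/\sigma,\dots,\varepsilon_{it}/\sigma$ whose squared coefficients sum to one. The $\xi_i$ are therefore i.i.d. with mean 0 and variance 1.

For a symmetric matrix $\mathbf A\ne\mathbf 0$, write

$$
Q(\mathbf A)=\frac{\boldsymbol\xi^T\mathbf A\boldsymbol\xi-\operatorname{tr}\mathbf A}{\sqrt2\|\mathbf A\|_F},\qquad
\hat Q(\mathbf A)=\frac{r\,\boldsymbol\xi^T\mathbf A\boldsymbol\xi-\operatorname{tr}\mathbf A}{\sqrt2\|\mathbf A\|_F}.
$$

Since $|\operatorname{tr}\mathbf A|\le\sqrt n\|\mathbf A\|_F$, we have, for all $\mathbf A$ simultaneously,

$$
|\hat Q(\mathbf A)-rQ(\mathbf A)|\le\sqrt n\,|r-1|.\tag{2.4}
$$

Let $\mathbf D_j=\mathbf V_{h_j}-\mathbf V_{h_0}$. An index with $\mathbf D_j=\mathbf 0$ gives the same statistic as $h_0$, so such indices are omitted from all maxima below. Under the null hypothesis, (2.2) shows that

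$$
\tilde T_{k,t}=\hat Q(\mathbf V_{h_0})\quad\text{whenever}\quad\max_{1\le j\le J_n}\hat Q(\mathbf D_j)<\gamma_n.\tag{2.5}
$$

### 2.3. Splitting the bandwidth grid

Chebyshev's inequality alone cannot control the maximum in (2.5), because $J_n$ may be of order $\ln n$ while $\gamma_n^2$ is of order $\ln\ln n$. A normal approximation can, but it requires $\|\mathbf D_j\|_F$ to be large. For small $j$, this means excluding cancellation between two matrices of the same size, and that is where exact asymptotics enter the earlier proof.

We therefore split the grid at an index of order $\gamma_n$. Below the split, Chebyshev's inequality gives a total probability of $O(\gamma_n/\gamma_n^2)$. Above it, $\|\mathbf V_{h_j}\|_F$ is much larger than $\|\mathbf V_{h_0}\|_F$, so cancellation is impossible.

## 3. Concluding Remarks

The null limit of the adaptive GLR statistic follows from order bounds on the smoothing matrix, one leave-one-out calculation, and a split of the grid. The argument uses little about local linear smoothing. It applies to any symmetric matrices $\mathbf V_h$ for which $\|\mathbf V_h\|$ and $\sum_i[V_h^{(ii)}]^2$ are bounded, $\|\mathbf V_h\|_F^2\asymp h^{-1}$ and $\operatorname{tr}\mathbf V_h=O(h^{-1})$, given a root-$n$ consistent variance estimator. No condition on the differences $\mathbf V_h-\mathbf V_{h_0}$, such as the one in Assumption W0(iii) of Guerre and Lavergne (2005), has to be checked. Like the propositions of ZQH, our results concern a given split point $k$. They do not describe the run length of the control chart.

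## Appendix: Null Distribution and Power of $\tilde T_{k,t}$

We work under the conditions of ZQH. Limits are taken as $n\to\infty$. The function $g$ and the error distribution are fixed, while $k$, $t$ and $g_1$ may vary with $n$.

**Conditions:**

(C1) The design satisfies $\int_0^{x_i}f=i/n$, where $f$ is a Lipschitz density on $[0,1]$ with $\inf f>0$.

(C2) $g,g_1\in C^2[0,1]$.

(C3) The functions $K(u)$, $u^3K(u)$ and $u^3K'(u)$ are bounded, and the symmetric density $K$ has a finite fourth moment.

(C4) The errors have a finite fourth moment.

(C5) Each of $h=h_0,\,h_{J_n},\,h_b$ has $nh^3\to\infty$ and $nh^8\to0$.

(C6) $\gamma_n\asymp\sqrt{\ln\ln n}$.

**Remark A1** In C3, it is enough that $K$ be locally absolutely continuous away from 0, so the Epanechnikov kernel is included. Below, $C$ is a positive constant that may change from place to place. Unless stated otherwise, it depends only on $K$, $f$, $g$ and the error distribution. Bounds hold for large $n$, uniformly over $h\in\mathcal H_n\cup\{h_b\}$. □

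We use two elementary moment bounds. Let $\mathbf e$ have independent entries with mean 0, variance 1 and fourth moments at most $\kappa$. For a vector $\mathbf b$ and a symmetric matrix $\mathbf A$, expanding the products gives

$$
E(\mathbf b^T\mathbf e)^4\le3\kappa\|\mathbf b\|^4,\qquad
\operatorname{Var}(\mathbf e^T\mathbf A\mathbf e)=2\|\mathbf A\|_F^2+\sum_i(Ee_i^4-3)A_{ii}^2\le2\kappa\|\mathbf A\|_F^2.\tag{A.1}
$$

In particular, $E\xi_i^4\le C$ and $EQ(\mathbf A)^2\le C$. Three lemmas prepare for Proposition 1. Part (i) of the first is a standard kind of bound on local polynomial weights (cf. Tsybakov (2009, Section 1.6)).

**Lemma 1** *Under C1, C3 and C5, the following hold.*

*(i) For $\mathbf A=\mathbf W_h$ or $\mathbf V_h$, and all $i$,*

$$
\max_j|A_{ij}|\le\frac C{nh},\qquad\sum_j(|A_{ij}|+|A_{ji}|)(1+|u_{ij}|)^3\le C.
$$

*Consequently, $\|\mathbf A\|\le C$, $|\operatorname{tr}\mathbf A|\le C/h$, and $\sum_iA_{ii}^2\le C/(nh^2)\to0$.*

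*(ii) $C^{-1}h^{-1/2}\le\|\mathbf V_h\|_F\le Ch^{-1/2}$.*

*Proof.* Put $N=nh$ and $x_0=0$. By C1, every gap $x_j-x_{j-1}$ lies between $1/(Cn)$ and $C/n$. So, for $M\ge1$, at most $CMN$ indices $j$ have $|u_{ij}|\le M$.

By C3, $G(u)=u^4K(u)$ is integrable and has Lipschitz constant at most $C/h$ on $[-1/h,1/h]$. Comparing $G(u_{ij})$ with the values of $G((z-x_i)/h)$ for $z\in[x_{j-1},x_j]$, we get

$$
\sum_jG(u_{ij})\le n\int_0^1G\Big(\frac{z-x_i}h\Big)f(z)\,dz+\frac{Cn}{hN}\le CN\Big(1+\frac1{nh^3}\Big).
$$

Adding the terms with $|u_{ij}|\le1$ gives

$$
\sum_j(1+|u_{ij}|)^4K(u_{ij})\le CN.\tag{A.2}
$$

Next, $K\ge1/C$ on $I\cup(-I)$ for some bounded open interval $I\subset(0,\infty)$. One of the sets $x_i\pm hI$ lies in $[0,1]$. It contains at least $N/C$ design points, whose values $u_{ij}$ are at least $1/(CN)$ apart. At least half of these values are therefore at distance $1/C$ or more from $\bar u_i$. Hence $s_i,q_i\ge1/C$, and then $|\bar u_i|\le C$ by (A.2). Now (2.1) yields

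$$
|W_h^{(ij)}|\le CN^{-1}(1+|u_{ij}|)K(u_{ij}).
$$

The right side is symmetric in $i$ and $j$, so C3 and (A.2) give the two bounds in (i) for $\mathbf W_h$. These bounds are preserved by sums and transposes. They are also preserved by products, because $1+|u_{ij}|\le(1+|u_{il}|)(1+|u_{lj}|)$. Thus they hold for $\mathbf V_h$. The operator norm of a matrix is at most its largest absolute row or column sum, which completes (i).

By (i), $\sum_j[V_h^{(ij)}]^2\le C/N$. On the other hand, $\mathbf R_h\mathbf 1=\mathbf 0$ implies $\mathbf V_h\mathbf 1=\mathbf 1$. Splitting the $i$th row at $|u_{ij}|=M$ and using the Cauchy–Schwarz inequality,

$$
1=\sum_jV_h^{(ij)}\le\Big(CMN\sum_j[V_h^{(ij)}]^2\Big)^{1/2}+\frac C{M^3}.
$$

A large fixed $M$ gives $\sum_j[V_h^{(ij)}]^2\ge1/(CN)$. Summing over $i$ proves (ii). □

For the next lemma, let $Z\sim N(0,1)$. We use the following fact (Chen, Goldstein and Shao (2011, Lemma 2.4)). If $\psi$ is 1-Lipschitz, then the equation

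$$
\varphi'(x)-x\varphi(x)=\psi(x)-E\psi(Z)
$$

has a bounded solution $\varphi$ such that $|\varphi'|\le1$ and $\varphi'$ is 2-Lipschitz.

**Lemma 2** *Assume C4. Let $\mathbf A\neq\mathbf 0$ be symmetric with diagonal part $\boldsymbol\Delta$, and let $\rho=(\|\mathbf A\|+\|\boldsymbol\Delta\|_F)/\|\mathbf A\|_F$. Then $|E\psi(Q(\mathbf A))-E\psi(Z)|\le C\rho$ for every 1-Lipschitz $\psi$.*

*Proof.* Rescale so that $2\|\mathbf A\|_F^2=1$. Put $\mathbf B=\mathbf A-\boldsymbol\Delta$, $\mathbf L=\mathbf B\boldsymbol\xi$ and $S=\sum_i\xi_iL_i$. Then $\|\mathbf B\|\le\rho$, and $E|Q(\mathbf A)-S|\le C\rho$ by (A.1). So it suffices to treat $S$.

Let $S_i=S-2\xi_iL_i$. The pair $(S_i,L_i)$ is independent of $\xi_i$. Expanding $\varphi(S)$ about $S_i$, and then replacing $\varphi'(S_i)$ by $\varphi'(S)$, gives

$$
E[\xi_iL_i\varphi(S)]=2E[L_i^2\varphi'(S_i)]+O(E|L_i|^3)=2E[L_i^2\varphi'(S)]+O(E|L_i|^3).
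$$

Summing over $i$,

$$
|E\psi(S)-E\psi(Z)|=|E[\varphi'(S)-S\varphi(S)]|\le E\big|1-2\|\mathbf L\|^2\big|+C\sum_iE|L_i|^3.
$$

The rows $\mathbf b_i$ of $\mathbf B$ have norm at most $\rho$, so (A.1) bounds the last sum by $C\sum_i\|\mathbf b_i\|^3\le C\rho$. Finally, $2\|\mathbf L\|^2=2\boldsymbol\xi^T\mathbf B^2\boldsymbol\xi$ has mean $1-2\|\boldsymbol\Delta\|_F^2=1+O(\rho)$, and variance at most $C\|\mathbf B^2\|_F^2\le C\rho^2$. □

**Lemma 3** *Under C1–C5, $\hat\sigma_t^2/\sigma^2=(1+\beta)\{1+O_p(n^{-1/2})\}$, where $\beta$ is nonrandom and $0\le\beta\le C(n^{-1/2}+\|\mathbf d\|^2/n)$.*

*Proof.* Take $\sigma=1$. Write $\mathbf R=\mathbf R_{h_b}$, $\mathbf Y_j=\mathbf G_j+\boldsymbol\varepsilon_j$ with $\mathbf G_j=E\mathbf Y_j$, and $\nu=t\operatorname{tr}(\mathbf R^T\mathbf R)=t(n-\mu_{h_b})\sim tn$. Then

$$
\hat\sigma_t^2=\frac1\nu\sum_j\|\mathbf R\boldsymbol\varepsilon_j\|^2+\frac2\nu\sum_j(\mathbf R\mathbf G_j)^T\mathbf R\boldsymbol\varepsilon_j+\beta,\qquad\beta=\frac1\nu\sum_j\|\mathbf R\mathbf G_j\|^2.
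$$

The first two terms have means 1 and 0. Since $\|\mathbf R\|\le C$, their variances are at most $C/n$ and $C\beta/n$. This gives the stated form.

As $\mathbf R$ annihilates linear functions, Taylor's formula and Lemma 1(i) show that it maps $(g(x_i))_i$ to a vector with entries $O(h_b^2)$. The shift contributes at most $C\nu^{-1}(t-k)\sum_i\{g_1(x_i)-g(x_i)\}^2\le C\|\mathbf d\|^2/n$ to $\beta$. Hence $\beta\le C(h_b^4+\|\mathbf d\|^2/n)$, and $h_b^4=o(n^{-1/2})$ by C5. □

We can now prove Proposition 1 of ZQH. Condition C6 is used only through $\gamma_n\to\infty$.

**Proposition 1** *Suppose that C1–C6 hold, $g_1=g$, and $\gamma_n>(1+c)\sqrt{2\ln J_n}$ for a constant $c>0$. Then $\tilde T_{k,t}\xrightarrow{\mathcal L}N(0,1)$.*

*Proof.* By Lemma 3, $r=1+O_p(n^{-1/2})$. By Lemmas 1 and 2, $Q(\mathbf V_{h_0})\xrightarrow{\mathcal L}N(0,1)$, and so

$$
\hat Q(\mathbf V_{h_0})=rQ(\mathbf V_{h_0})+O_p\big((nh_0)^{-1/2}\big)\xrightarrow{\mathcal L}N(0,1).
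$$

It remains to verify the condition in (2.5). Put $y=\gamma_n/(1+c)$, so that $y\to\infty$ and $J_n\le e^{y^2/2}$.

For $j\le y$, Chebyshev's inequality gives $\Pr(Q(\mathbf D_j)>y+1)\le C/y^2$.

For $j>y$, Lemma 1(ii) and the triangle inequality give

$$
\|\mathbf D_j\|_F\ge(C^{-1}-Ca^{-j/2})h_j^{-1/2}\ge(2C)^{-1}h_j^{-1/2}.\tag{A.3}
$$

By Lemma 1(i), Lemma 2 then applies to $\mathbf D_j$ with $\rho\le Ch_j^{1/2}$. Taking $\psi(x)=\min\{1,(x-y)_+\}$, we obtain $\Pr(Q(\mathbf D_j)>y+1)\le1-\Phi(y)+Ch_j^{1/2}$.

Since $1-\Phi(y)\le e^{-y^2/2}/y$, summing over $j$ yields

$$
\Pr\Big(\max_jQ(\mathbf D_j)>y+1\Big)\le\frac Cy+\frac1y+\frac{Ch_0^{1/2}}{1-a^{-1/2}}\to0.
$$

By (2.4), with probability tending to one,

$$
\max_j\hat Q(\mathbf D_j)\le r(y+1)+\sqrt n\,|r-1|=y\{1+o_p(1)\}<\gamma_n.\qquad\square
$$

**Remark A2** The notation of ZQH admits two variants of (2.2). One may recompute $\hat\sigma_t^2$ with $h_b=h$ at each $h$. One may also replace $\hat v_{h_0}^2$ and $\hat v_{h_j,h_0}^2$ by the exact variances of $\boldsymbol\xi^T\mathbf V_{h_0}\boldsymbol\xi$ and $\boldsymbol\xi^T\mathbf D_j\boldsymbol\xi$. Proposition 1 holds for both.

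Indeed, $J_n=O(\ln n)$, so the moment bounds in the proof of Lemma 3 show that the first variant changes $r$ by $O_p(n^{-1/2}\ln n)$, uniformly in $h$. As $\max_h|\boldsymbol\xi^T\mathbf V_h\boldsymbol\xi|=O_p(\sum_jh_j^{-1})=o_p(n^{1/3})$, it changes all the $T_h$ by $o_p(1)$ uniformly. The second variant changes the variances by $o(1)$ uniformly, by (A.1) and Lemma 1(i). Neither change affects the proof if $\min_j\|\mathbf D_j\|_F$ is bounded away from zero. By the first inequality in (A.3), it suffices to check this for each fixed $j\ge1$.

Let $\phi$ be the (real) characteristic function of $K$. There is an $\omega$ with $\phi(\omega)\ne\phi(a^{-j}\omega)$, since otherwise $\phi\equiv1$. Let $e_l=\exp(\mathrm i\omega x_l/h_0)$ and $h\in\{h_0,h_j\}$. The sums defining $s_l$, $\bar u_l$ and $(\mathbf W_h\mathbf e)_l$ are Riemann sums whose tails are controlled by (A.2). Thus $\bar u_l\to0$ and $(\mathbf W_h\mathbf e)_l/e_l\to\phi(\omega h/h_0)$, uniformly for $x_l$ in compact subsets of $(0,1)$. All entries of $\mathbf W_h\mathbf e$ are bounded, so

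$$
\|\mathbf D_j\|_F\ge\frac1n\Big|\|\mathbf R_{h_0}\mathbf e\|^2-\|\mathbf R_{h_j}\mathbf e\|^2\Big|\to\Big|\{1-\phi(\omega)\}^2-\{1-\phi(a^{-j}\omega)\}^2\Big|>0.\qquad\square
$$

We turn to power. In our notation, the quantities used by ZQH are

$$
\eta_1=\int u^2K(u)\,du,\quad\eta_2=8\int\Big(K-\frac12K*K\Big)^2,\quad\zeta_\delta=\int_0^1m^2f,\quad\zeta_1=\frac{\eta_1^2}4\int_0^1(m'')^2f.
$$

We also write

$$
h_*=\Big(\frac{\gamma_n}{n\zeta_1}\Big)^{2/9},\qquad\lambda_n=n^{8/9}\zeta_\delta\Big(\frac{\gamma_n\eta_2^{1/2}}{8\zeta_1}\Big)^{1/9}.
$$

ZQH assume that the order of $\zeta_1$ is between $n^{-7/16}\gamma_n$ and $n^{1/2}\gamma_n$, which places $h_*$ between the orders $n^{-1/3}$ and $n^{-1/8}$. They infer that $\mathcal H_n$ has a member of order $h_*$, and state the power bound $\Phi(\lambda_n-\frac98\gamma_n\eta_2^{1/2})$. We make the requirement on $\mathcal H_n$ explicit. One more lemma is needed.

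**Lemma 4** *Under C1–C3 and C5, $\|\mathbf R_h\mathbf d\|^2\le Cnh^4\zeta_1$ and $n\zeta_\delta\le C(\|\mathbf d\|^2+n^{-3}\zeta_1)$.*

*Proof.* By Taylor's formula, $(\mathbf R_h\mathbf d)_i=-\sum_jW_h^{(ij)}\int_{x_i}^{x_j}(x_j-z)m''(z)\,dz$. A point $z$ occurs only in terms with $|u_{ij}|\ge|z-x_i|/h$, and there $|x_j-z|\le h|u_{ij}|$. Lemma 1(i) therefore gives

$$
|(\mathbf R_h\mathbf d)_i|\le Ch\int_0^1p_i(z)|m''(z)|\,dz,\qquad p_i(z)=(1+|z-x_i|/h)^{-2}.
$$

Since $\int p_i\le2h$ and $\sum_ip_i(z)\le Cnh$, the first claim follows from the Cauchy–Schwarz inequality.

For $1\le i<n$ and $z\in I_i=[x_{i-1},x_{i+1}]$, compare $m$ with the line through $(x_i,d_i)$ and $(x_{i+1},d_{i+1})$. This gives $|m(z)|\le C(|d_i|+|d_{i+1}|+n^{-1}\int_{I_i}|m''|)$. Squaring, integrating over $I_i$ and summing over $i$ proves the second claim. □

**Proposition 2** *Suppose that C1–C6 hold and that $h_{J_n}/c_0\le h_*\le c_0h_0$ for a constant $c_0\ge1$. There is a constant $c_1$, depending on $a$ and $c_0$ but not on $n$ or $g_1$, such that the test is consistent when*

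$$
\zeta_\delta\ge c_1\zeta_1^{1/9}(\gamma_n\eta_2^{1/2}/n)^{8/9}.\tag{A.4}
$$

*With or without (A.4), its power is at least $\Phi(\lambda_n-(c_1+1)\gamma_n\eta_2^{1/2})-o(1)$.*

*Proof.* Here $C$ may also depend on $a$ and $c_0$. Choose $h\in\mathcal H_n$ with $h\asymp h_*$, and put $\Gamma=\gamma_nh^{-1/2}$ and $\Lambda=\|\mathbf d\|^2$. Then $n^{-3}\zeta_1\le nh^4\zeta_1\le C\Gamma$, while (A.4) gives $n\zeta_\delta\ge c_1\Gamma/C$. By Lemma 4, $\|\mathbf R_h\mathbf d\|^2\le C\Gamma$ and $\Lambda\ge(c_1/C-C)\Gamma$. So $\Lambda/\Gamma$ exceeds any given constant once $c_1$ is large enough.

As in Guerre and Lavergne (2005, (2.3)), the definition of $\tilde h$ implies that the test rejects whenever

$$
T_h\ge w:=\mu_h+\gamma_n\hat v_{h,h_0}+z_\alpha\hat v_{h_0}.
$$

By Lemma 1, C5 and C6, $w\le\mu_h+C\Gamma$ and $|w|\le C/h$. Lemma 3 then gives

$$
w/r=w+O_p\big(h^{-1}n^{-1/2}+\Lambda/(nh)\big)\le\mu_h+C\Gamma+o_p(\Lambda).
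$$

By (2.3) and (A.1),

$$
T_h/r=\mu_h+\Lambda-\|\mathbf R_h\mathbf d\|^2+O_p(h^{-1/2}+\Lambda^{1/2})\ge\mu_h+\Lambda-C\Gamma-o_p(\Lambda).
$$

Hence $\Pr(T_h\ge w)\to1$ if $c_1$ is large enough. This also proves the last assertion along those $n$ for which (A.4) holds. For the other $n$, we have $\lambda_n\le c_1\gamma_n\eta_2^{1/2}$, so the asserted lower bound tends to zero. □

The last result shows that both changes to the statement of ZQH are needed.

**Proposition 3** *Let $x_i=i/n$, let $K$ be the Epanechnikov kernel, and take $g=0$ and standard normal errors. Set $h_0=h_b=n^{-1/7}$ and $\gamma_n=4\sqrt{\ln J_n}$, where $J_n$ is the largest $j$ with $h_j\ge n^{-1/4}$. In each of the following cases, there are shifts satisfying C1–C6 and $\lambda_n\ge c_2\gamma_n\eta_2^{1/2}$ against which the power tends to $\alpha$.*

*(i) $c_2>0$ is arbitrary, $a$ is large enough depending on $c_2$, and $\zeta_1\asymp n^{-1/10}\gamma_n$.*

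*(ii) $a$ exceeds an absolute constant, $c_2>0$ is arbitrary, and $\zeta_1\asymp n^{-2/5}\gamma_n$.*

*Proof.* Take $m(x)=\bar m\cos(x/\ell)$ with $n\bar m^2=M\gamma_n\ell^{-1/2}$. In case (i), let $\ell\asymp n^{-1/5}$ be the geometric mean of two consecutive grid points. In case (ii), let $\ell=n^{-2/15}$. Then $\zeta_\delta\sim\bar m^2/2$ and $\zeta_1\sim\eta_1^2\bar m^2/(8\ell^4)$. So $\zeta_1$ has the stated order, and $\lambda_n\ge M^{8/9}\gamma_n/C$. Fix $M$, depending only on $c_2$, so that $\lambda_n\ge c_2\gamma_n\eta_2^{1/2}$.

Since $\|\mathbf d\|^2\le n\bar m^2=O(\gamma_nn^{1/10})$, Lemma 3 still gives $r=1+O_p(n^{-1/2})$. The proof of Proposition 1, applied with $\gamma_n/2$, shows that $\hat Q(\mathbf V_{h_0})\xrightarrow{\mathcal L}N(0,1)$ and $\Pr(\max_j\hat Q(\mathbf D_j)<\gamma_n/2)\to1$. When $a$ exceeds an absolute constant, (A.3) holds for every $j\ge1$.

By (2.3), the shift adds $r(\mathbf d^T\mathbf V_h\mathbf d+2\mathbf d^T\mathbf V_h\boldsymbol\xi)$ to $r\boldsymbol\xi^T\mathbf V_h\boldsymbol\xi$. Here

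$$
\max_h|\mathbf d^T\mathbf V_h\boldsymbol\xi|=O_p(J_n\|\mathbf d\|)=o_p(h_0^{-1/2}).
$$

In case (ii), we also have $|\mathbf d^T\mathbf V_h\mathbf d|\le C\|\mathbf d\|^2=O(\gamma_nn^{1/15})=o(h_0^{-1/2})$ for all $h$.

In case (i), the partial sums of the $d_j$ are at most $C\bar mn\ell$ in absolute value. By (2.1), each row of $\mathbf W_h$ has largest absolute entry and total variation at most $C/(nh)$. Summation by parts and Lemma 1(i) give $|(\mathbf W_h\mathbf d)_i|\le C\bar m\min(1,\ell/h)$. Therefore

$$
|\mathbf d^T\mathbf V_h\mathbf d|=\big|2\mathbf d^T\mathbf W_h\mathbf d-\|\mathbf W_h\mathbf d\|^2\big|\le CM\gamma_nh^{-1/2}\min(h/\ell,\ \ell/h)^{1/2}.
$$

This is at most $CMa^{-1/4}\gamma_nh^{-1/2}$ on the grid, and is $o(h_0^{-1/2})$ at $h=h_0$.

Thus, in both cases and for $a$ as stated, the shift adds less than $\gamma_n/2$ to every standardized difference with probability tending to one. It adds $o_p(1)$ to the standardized baseline statistic. Hence $\tilde T_{k,t}=\hat Q(\mathbf V_{h_0})+o_p(1)$, and the power tends to $\alpha$. □

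**Remark A3** Both orders of $\zeta_1$ in Proposition 3 lie in the range allowed by ZQH. In case (i), $h_*\asymp n^{-1/5}$ is within the range of the grid. With $c_2=2$, the bound $\Phi(\lambda_n-\frac98\gamma_n\eta_2^{1/2})$ tends to one although the power tends to $\alpha$. Since $c_2$ is arbitrary, no constant free of $a$ can replace 9/8. In case (ii), $h_*/h_0\to\infty$, and (A.4) does not imply consistency for any $c_1$. Neither example affects Proposition 1. □

## References

Chatterjee, S. (2008). A new method of normal approximation. *Ann. Probab.* **36**, 1584-1610.

Chen, L. H. Y., Goldstein, L. and Shao, Q.-M. (2011). *Normal Approximation by Stein's Method*. Springer, Heidelberg.

de Jong, P. (1987). A central limit theorem for generalized quadratic forms. *Probab. Theory Related Fields* **75**, 261-277.

Fan, J., Zhang, C. and Zhang, J. (2001). Generalized likelihood ratio statistics and Wilks phenomenon. *Ann. Statist.* **29**, 153-193.

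Guerre, E. and Lavergne, P. (2005). Data-driven rate-optimal specification testing in regression models. *Ann. Statist.* **33**, 840-870.

Hall, P. and Marron, J. S. (1990). On variance estimation in nonparametric regression. *Biometrika* **77**, 415-419.

Horowitz, J. L. and Spokoiny, V. G. (2001). An adaptive, rate-optimal test of a parametric mean-regression model against a nonparametric alternative. *Econometrica* **69**, 599-631.

Privault, N. and Serafin, G. (2020). Berry-Esseen bounds for functionals of independent random variables. arXiv:2010.04387.

Shao, Q.-M. and Zhang, Z.-S. (2019). Berry-Esseen bounds of normal and nonnormal approximation for unbounded exchangeable pairs. *Ann. Probab.* **47**, 61-108.

Spokoiny, V. G. (1996). Adaptive hypothesis testing using wavelets. *Ann. Statist.* **24**, 2477-2498.

Stein, C. (1972). A bound for the error in the normal approximation to the distribution of a sum of dependent random variables. *Proc. Sixth Berkeley Symp. Math. Statist. Probab.* **2**, 583-602.

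Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.

Woodall, W. H., Spitzner, D. J., Montgomery, D. C. and Gupta, S. (2004). Using control charts to monitor process and product quality profiles. *J. Qual. Technol.* **36**, 309-320.

Zou, C., Qiu, P. and Hawkins, D. (2009). Nonparametric control chart for monitoring profiles using change point formulation and adaptive smoothing. *Statist. Sinica* **19**, 1337-1357.

Zou, C., Tsung, F. and Wang, Z. (2008). Monitoring profiles based on nonparametric regression methods. *Technometrics* **50**, 512-526.
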